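# An Almost-Polynomial Relaxation Gap and Conditional Inapproximability for Doppler Robust Radar Codes with a Peak to Average Power Ratio Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the maximization of the worst case (over the Doppler frequency) Signal to Noise Ratio (SNR) of a length $N$ radar code, under an energy constraint and a bound $\gamma$ on the Peak to Average power Ratio (PAR). For known Doppler, De Maio, Huang, Piezzo, Zhang and Farina obtained the approximation bound $\pi/4$ by Semidefinite Programming (SDP). They gave no bound for their robust algorithms. We show that their robust relaxation supports no constant or polylogarithmic bound. For every large $N$, there is a disturbance covariance for which it overestimates the SNR of every code by a factor $N^{1/(\log\log N)^{O(1)}}$, for all $1\le\gamma\le\sqrt N$. Next, assuming the randomized Almost-Exponential Time Hypothesis, we prove that for fixed $\gamma>1$ and $\epsilon>0$ no polynomial time algorithm approximates the problem within a factor $2^{(\log N)^{1-\epsilon}}$. Both results hold for continuous and quantized phases and use nonstationary disturbances. Finally, for stationary clutter and infinitely many $N$, we give an explicit example with relaxation gap at least $2^{(1-o(1))\sqrt{\log N}}$ for every fixed $\gamma$.

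**Index Terms**

Radar Waveform Design, Doppler Robustness, Semidefinite Programming Relaxation, Hardness of Approximation, Minimum Modulus of Trigonometric Polynomials.

## I. Introduction

A radar code matched to one Doppler frequency may perform poorly at another. When the target velocity is unknown, it is therefore natural to maximize the smallest SNR over all Doppler shifts. Transmitter hardware also limits the energy and the PAR of the code.

De Maio *et al.* [1] treat four problems under these two constraints: the Doppler is known or unknown, and the phases are continuous or quantized. For known Doppler, building on [2], they prove constant approximation bounds, in particular $\pi/4$ for continuous phases. Exceeding $\pi/4$ by a constant is NP-hard already for unimodular codes [3]. For unknown Doppler, they propose an SDP relaxation with randomization (their Algorithms 2 and 4) and support it by simulations. Their approximation bounds and hardness proofs concern known Doppler only. Other algorithms for max-min radar design appear in [4], [5].

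For unrelated quadratic forms, max-min relaxations can have gaps linear in the number of forms [6]. Those examples do not apply here, since all the forms are modulations of one matrix. If that matrix has rank one, the designer seeks a trigonometric polynomial with bounded coefficients and large minimum modulus. For consecutive frequencies and equal coefficient bounds, flat Littlewood polynomials [7] lose only a constant factor. Random polynomials have deep notches [8], [9], but this says nothing about the best polynomial.

When $\gamma=1$, two pulses of equal weight already force a notch. The case $\gamma>1$, which motivates [1], is harder. The designer may then attenuate or switch off pulses, so a lower bound must defeat every amplitude pattern. Spacing $n$ useful pulses so that their Doppler phases become independent does this. However, it needs $N$ exponential in $n$ and yields at most a logarithmic gap. We know of no earlier superlogarithmic gap, or superconstant inapproximability result, for fixed $\gamma>1$.

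We show that length $n^{(\log\log n)^{O(1)}}$ suffices to force a notch. This gives an unconditional relaxation gap of $N^{1/(\log\log N)^{O(1)}}$. The construction also handles pulses placed at sums and differences of the basic positions, which lets us encode a graph. Under the randomized version of a hypothesis of Manurangsi [10], we deduce that for fixed $\gamma>1$ every polynomial time method loses a factor $2^{(\log N)^{1-\epsilon}}$ on some instances. The instances in both results are nonstationary.

Several ingredients come from earlier work. Following a polynomial together with its derivatives is central to [8], [9]. Our moment estimate is a variant of the central limit theorem for quadratic forms [12]. The use of a few alphabets, each the square of the preceding one, resembles the alphabet reduction in [13]. The hard graphs are those of [10].

Section II states the problems, and Section III constructs the pulse positions. Sections IV and V derive the gap and the hardness result. Section VI treats stationary clutter, and Section VII concludes. The longer proofs are in the Appendix.

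### A. Notation

Vectors and matrices are in boldface, $j=\sqrt{-1}$, $\odot$ is the Hadamard product, and $\boldsymbol e_v$ is the $v$-th coordinate vector. Code entries are indexed by $0,\dots,N-1$. We write $\log$ for the base 2 logarithm and $\|\cdot\|_{\rm op}$ for the spectral norm. For functions on the torus $(\mathbb R/2\pi\mathbb Z)^n$, the symbols $\int$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform probability measure and its $L^2$ space. Throughout Section III and its proofs, $n$ exceeds a sufficiently large absolute constant.

## II. System Model and Formulation of the Problems

Let $\boldsymbol M\succ\boldsymbol 0$ be the disturbance covariance and let $\boldsymbol p(\nu)=[1,e^{j2\pi\nu},\dots,e^{j2\pi(N-1)\nu}]^T$. The robust PAR constrained Waveform Design Problem (WDP) of [1] is

$$
v=\max_{\boldsymbol c}\ \min_{\nu\in[0,1]}(\boldsymbol c\odot\boldsymbol p(\nu))^H\boldsymbol M^{-1}(\boldsymbol c\odot\boldsymbol p(\nu))\quad\text{s.t.}\quad |c_i|^2\le\gamma,\ \ \|\boldsymbol c\|^2=N. \tag{1}
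$$

Its phase quantized version requires each $c_i$ to be a nonnegative multiple of an $M$-th root of unity, with $M\ge2$. Quantization cannot increase the optimal value. For both versions, [1] uses the relaxation

$$
v_{\rm SDP}=\max_{\boldsymbol C\succeq\boldsymbol 0}\ \min_{\nu\in[0,1]}\boldsymbol p(\nu)^H(\boldsymbol M^{-1}\odot\boldsymbol C^*)\boldsymbol p(\nu)\quad\text{s.t.}\quad C_{ii}\le\gamma,\ \ \operatorname{tr}\boldsymbol C=N. \tag{2}
$$

A randomized algorithm has *approximation bound* $R$ if, on every instance, it returns a feasible code whose expected objective is at least $R$ times the optimum.

Our main instances have the form

$$
\boldsymbol M^{-1}=\boldsymbol a\boldsymbol a^H+\boldsymbol I/N, \tag{3}
$$

for which the objective of (1) equals $1+\min_\nu\big|\sum_i a_i^*c_ie^{j2\pi i\nu}\big|^2$.

## III. Pulse Positions That Force a Doppler Notch

Put
$$
J=\log n,\qquad \lambda=\lceil\log J\rceil,\qquad\delta=2^{-\sqrt J},\qquad \mathcal K=\{\boldsymbol\kappa\in\mathbb Z^n:1\le\|\boldsymbol\kappa\|_1\le2\}.
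$$
Thus $|\mathcal K|=2n^2+2n$. We consider polynomials $f(\boldsymbol\phi)=\sum_{\boldsymbol\kappa\in\mathcal K}f_{\boldsymbol\kappa}e^{j\boldsymbol\kappa^T\boldsymbol\phi}$ and denote by $\mathcal H$ the real Hilbert space of the real-valued ones.

For $F\in\mathcal H$, let $\boldsymbol A(F)$ be the $2n\times2n$ matrix with entries $|F_{\boldsymbol\alpha+\boldsymbol\beta}|$, where $\boldsymbol\alpha,\boldsymbol\beta\in\{\pm\boldsymbol e_v\}$ and $F_{\boldsymbol 0}=0$. Define the norm
$$
\Delta(F)=\max\Big\{\|\boldsymbol A(F)\|_{\rm op},\ \max_{\boldsymbol\kappa}|F_{\boldsymbol\kappa}|\Big\}.
$$
Both $\Delta(F)$ and the Frobenius norm of $\boldsymbol A(F)$ are at most $\sqrt2\|F\|$.

A *mask* is a family of numbers $w_{\boldsymbol\kappa}=w_{-\boldsymbol\kappa}\ge0$. It *dominates* $f$ if $|f_{\boldsymbol\kappa}|\le w_{\boldsymbol\kappa}$ for all $\boldsymbol\kappa$. For $B>0$, it is *$B$-diffuse* if

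$$
\Delta(F)\le\delta(\|F\|+B)\quad\text{for every }F\in\mathcal H\text{ that it dominates.} \tag{4}
$$

### A. The construction

**Algorithm 1** Randomized selection of the pulse positions

`Input:` $n$;

`Output:` an integer $L$ and a vector $\boldsymbol s\in\{0,\dots,L-1\}^n$;

1. Set $h=8\lambda^{290}$, $q_1=\lambda^5$ and $q_{i+1}=q_i^2$.
2. Let $P_0$ be the least prime that is at least $n(2n+1)^{2h}$. Draw $\boldsymbol z_0$ uniformly from $\{0,\dots,P_0-1\}^n$.
3. For each *level* $i=1,\dots,\lambda$, draw $D_i=\lceil32J/\log q_i\rceil$ triples of vectors, all independent and uniform in $\{0,\dots,q_i-1\}^n$.
4. Give each vector $\boldsymbol z$ drawn at level $i$ the least unused prime $P(\boldsymbol z)\ge q_i^{60}$.
5. Let $L$ be the product of all these primes, including $P_0$. By the Chinese remainder theorem, choose $\boldsymbol s$ with $\boldsymbol s\equiv\boldsymbol z_0\pmod{P_0}$ and $\boldsymbol s\equiv\boldsymbol z\pmod{P(\boldsymbol z)}$ for every $\boldsymbol z$.

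The running time is polynomial in $L$. The main technical result is the following.

**Proposition 3.1:** We have $\log L\le J(\log J)^{300}$. With probability $1-o(1)$, both of the following hold.

(i) The integers $\boldsymbol\kappa^T\boldsymbol s$, $\boldsymbol\kappa\in\mathcal K$, are distinct.

(ii) For every $B>0$ and every complex polynomial $f$ dominated by a $B$-diffuse mask,
$$
\min_{\nu\in[0,1]}|f(2\pi\nu\boldsymbol s)|\le JB.
$$

*Proof:* See Appendix D. ■

The proof locates the notch in stages. The prime $P_0$ supplies a starting point where $f$ is fairly small and suitable Jacobians are invertible. Each level then supplies a correction that squares the relative accuracy. A single level costs few digits of $L$, because finer levels need fewer triples.

### B. Auxiliary results

We use two properties of the random choices.

**(E1)** No $\boldsymbol y\in\mathbb Z^n$ with $0<\|\boldsymbol y\|_1\le2h$ satisfies $\boldsymbol y^T\boldsymbol z_0\equiv0\pmod{P_0}$.

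**(E2)** For every level and all linearly independent $\boldsymbol\kappa_1,\boldsymbol\kappa_2,\boldsymbol\kappa_3\in\mathcal K$, at least half of the triples $(\boldsymbol z_1,\boldsymbol z_2,\boldsymbol z_3)$ of that level satisfy $\det(\boldsymbol\kappa_a^T\boldsymbol z_b)\ne0$.

There are at most $(2n+1)^{2h}$ vectors $\boldsymbol y$, so (E1) fails with probability at most $1/n$. By the Schwartz–Zippel lemma, a given determinant at level $i$ vanishes with probability at most $3/q_i$. At least half of the $D_i$ determinants vanish with probability at most
$$
2^{D_i}(3/q_i)^{D_i/2}\le q_i^{-D_i/4}\le n^{-8}.
$$
A union bound over $O(\lambda n^6)$ choices shows that (E2) fails with probability $o(1)$.

Let $\boldsymbol\phi_0=2\pi x\boldsymbol z_0/P_0$, with $x$ uniform modulo $P_0$. Under (E1),

$$
E[F(\boldsymbol\phi_0)^r]=\int F^r\qquad(F\in\mathcal H,\ r\le h). \tag{5}
$$

**Lemma 3.2:** Let $F\in\mathcal H$, let $r\ge1$ be an integer, and let $\zeta$ be standard normal. Then
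$$
\Big|\int F^r-\|F\|^rE[\zeta^r]\Big|\le(10r)^r\Delta(F)\|F\|^{r-1}.
$$
In particular, $(\int F^r)^{1/r}\le20r\|F\|$ for even $r$.

*Proof:* See Appendix A. ■

**Lemma 3.3:** Assume (E1). Let $X_1,\dots,X_d\in\mathcal H$, with $1\le d\le5\lambda$, satisfy $\|X_l\|=1$ and $\Delta(X_l)\le2\delta$. Let $g\in\mathcal H$ satisfy $\|g\|\le1$. With probability at least $2^{-\lambda^2}$ over $\boldsymbol\phi_0$,
$$
|X_l(\boldsymbol\phi_0)-\langle X_l,g\rangle|\le q_1^{-28}\quad\text{for all }l.
$$

*Proof:* See Appendix B. ■

A *direction* of a triple is a vector $\boldsymbol u=\sum_{b=1}^3\alpha_b\boldsymbol z_b$ with real $\alpha_b$ and $\sum_b\alpha_b^2=1$. At level $i$, the derivative $\partial_{\boldsymbol z_b}$ multiplies each Fourier coefficient by a number of modulus at most $2q_i$. For $\partial_{\boldsymbol u}$ the corresponding bound is $4q_i$.

**Lemma 3.4:** Assume (E2). If $F\in\mathcal H$, $\|F\|=1$ and $\Delta(F)\le2\delta$, then each level $i$ has a triple all of whose directions satisfy $\|\partial_{\boldsymbol u}F\|\ge q_i^{-3}$.

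*Proof:* See Appendix C. ■

## IV. Relaxation Gap for the Robust PAR Constrained WDP

Suppose that $\boldsymbol a\in\{0,1\}^N$ has $n<N$ ones and that $\gamma n\le N$. Take $\boldsymbol C$ diagonal, with entries $\gamma$ on the support of $\boldsymbol a$ and $(N-\gamma n)/(N-n)$ elsewhere. This matrix is feasible for (2), and

$$
\boldsymbol p(\nu)^H(\boldsymbol a\boldsymbol a^H\odot\boldsymbol C^*)\boldsymbol p(\nu)=\gamma n\quad\text{for every }\nu. \tag{6}
$$

**Theorem 4.1:** For every sufficiently large $N$, there is a covariance of the form (3), with $\boldsymbol a\in\{0,1\}^N$, such that
$$
v_{\rm SDP}\ge N^{1/(\log\log N)^{301}}\,v\qquad\text{for all }1\le\gamma\le\sqrt N.
$$
The same holds for every phase quantized version.

*Proof:* Take $J=\lfloor\log N/(2(\log\log N)^{300})\rfloor$ and $n=2^J$. Fix $\boldsymbol s$ with properties (i) and (ii) of Proposition 3.1. Then $n\le L\le\sqrt N$. Let $\boldsymbol a$ be the indicator vector of $\{s_1,\dots,s_n\}$. By (6), $v_{\rm SDP}\ge\gamma n$.

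Consider the mask equal to $\sqrt\gamma$ on the vectors $\pm\boldsymbol e_l$ and to zero elsewhere. Every $F$ that it dominates has $\boldsymbol A(F)=\boldsymbol 0$, so it is $B$-diffuse with $B=\sqrt\gamma/\delta$. For each feasible code, this mask dominates $f=\sum_lc_{s_l}e^{j\phi_l}$. Hence
$$
v\le1+\gamma J^24^{\sqrt J}.
$$
For large $N$, the ratio $v_{\rm SDP}/v$ is therefore at least $2^{J/2}\ge N^{1/(\log\log N)^{301}}$. ■

The upper bound on $v$ applies to all codes. Thus no change to the randomization step of [1], and no number of trials, can close this gap.

## V. Inapproximability of the Robust WDPs

A gap leaves open the possibility of a good algorithm based on other ideas. We exclude this under the following assumption.

**Hypothesis (randomized Almost-ETH):** For every $\alpha>0$, no bounded error randomized algorithm decides 3SAT on formulas with $m_0$ clauses in time $O(2^{m_0^{1-\alpha}})$.

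This is the randomized analogue of the Almost-Exponential Time Hypothesis, in its clause form [10, Hypothesis 3 and Lemma 4]. We do not assume the Exponential Time Hypothesis itself, whose refutation is reported in [10].

**Theorem 5.1:** Assume randomized Almost-ETH. Fix $\gamma>1$ and $\epsilon\in(0,1)$. No randomized polynomial time algorithm for (1) has approximation bound $2^{-(\log N)^{1-\epsilon}}$, even on covariances of the form (3). The same holds for the phase quantized problem, for every $M\ge2$.

### A. The graphs

A *labelled $K_{t,t}$* in a graph is a pair of $t$-tuples of vertices, with repetitions allowed, such that each entry of the first is adjacent to each entry of the second. The next lemma combines Dinur's PCP theorem [11] with Manurangsi's construction; see [10, Theorem 6, equation (1) and Lemma 9].

**Lemma 5.2:** There are a constant $\beta\in(0,1]$ and a polynomial time reduction with the following properties. The reduction maps a 3SAT formula with $m_0$ clauses to one with $m\le m_0(\log m_0)^{O(1)}$ variables. For large $m$ and any integer $\ell\in[m^{0.8},m/2]$, put $k=\binom m\ell$ and $n=2^\ell k$. One can build, in time polynomial in $n$ and $m_0$, a simple graph on $n$ vertices such that:

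(i) if the original formula is satisfiable, the graph has a $k$-clique;

(ii) otherwise, for every integer $t\ge1$, it has at most $2^{4m}(2^{-\beta\ell^2/m}k)^{2t}$ labelled copies of $K_{t,t}$.

### B. The reduction

Given a graph and $k$, define

$$
\omega_{\boldsymbol\kappa}=\begin{cases}
j\lceil2\sqrt k\rceil,&\boldsymbol\kappa=\pm\boldsymbol e_u,\\
1,&\boldsymbol\kappa=\pm2\boldsymbol e_u,\\
2,&\boldsymbol\kappa=\pm\boldsymbol e_u\pm\boldsymbol e_{u'}\text{ with }uu'\text{ an edge},\\
0,&\text{otherwise.}
\end{cases} \tag{7}
$$

**Lemma 5.3:** Suppose that the graph has at most $(\rho k)^{2t}$ labelled copies of $K_{t,t}$, where $0<\rho<1$. For large $n$, every $F\in\mathcal H$ dominated by the mask $\sqrt\gamma|\omega_{\boldsymbol\kappa}|$ satisfies
$$
\Delta(F)\le\sqrt2J\rho^{1/(2t)}\|F\|+4J\sqrt{\gamma\rho}\,k+3\sqrt{\gamma k}.
$$

*Proof:* See Appendix E. ■

*Proof of Theorem 5.1:* Put $\alpha=\min\{\epsilon/3,1/10\}$ and apply Lemma 5.2 with $\ell=\lceil m^{1-\alpha}\rceil$. We may assume that $m$ is large. Run Algorithm 1, and suppose that (i) and (ii) of Proposition 3.1 hold, as they do with probability $1-o(1)$.

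Set $N=4L$. Let $\boldsymbol a$ have the entry $\omega_{\boldsymbol\kappa}^*$ at position $2L+\boldsymbol\kappa^T\boldsymbol s$, for $\boldsymbol\kappa\in\mathcal K$, and zeros elsewhere. Define $\boldsymbol M$ by (3); its entries have rational real and imaginary parts. The objective of a code is
$$
1+\min_\nu|f(2\pi\nu\boldsymbol s)|^2,\qquad f_{\boldsymbol\kappa}=\omega_{\boldsymbol\kappa}\,c_{2L+\boldsymbol\kappa^T\boldsymbol s}.
$$
Since $J\le\ell\log(2m)$, we have

$$
\log N=O\big(m^{1-\alpha}(\log m)^{301}\big). \tag{8}
$$

*Satisfiable formulas.* Let $S$ be a $k$-clique. Set the code equal to 1 at the positions of all $\boldsymbol\kappa$ supported in $S$, and to 0 on the rest of the support of $\boldsymbol a$. Give the remaining entries a common positive value that makes $\|\boldsymbol c\|^2=N$. Since $|\mathcal K|=o(N)$, this value tends to 1. The code is therefore feasible for $\gamma>1$ and every phase alphabet.

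With $G=\sum_{u\in S}2\cos\phi_u$, definition (7) gives $f=G^2-2k+j\lceil2\sqrt k\rceil G$. Thus

$$
|f|^2\ge(G^2-2k)^2+4kG^2=G^4+4k^2\ge4k^2. \tag{9}
$$

*Unsatisfiable formulas.* Put $\rho=2^{-\beta\ell^2/(2m)}$ and $t=\lceil4m^2/(\beta\ell^2)\rceil$. Then $2^{4m}\le\rho^{-2t}$, so the graph has at most $(\rho k)^{2t}$ labelled copies of $K_{t,t}$. Moreover,
$$
\log(1/\rho)=\Theta(m^{1-2\alpha}),\qquad t^{-1}\log(1/\rho)=\Theta(m^{1-4\alpha}),\qquad J\le m,\qquad k\ge2^\ell\ge1/\rho.
$$
For large $m$, it follows that $\sqrt2J\rho^{1/(2t)}\le\delta$ and
$$
4J\sqrt{\gamma\rho}\,k+3\sqrt{\gamma k}\le7J\sqrt{\gamma\rho}\,k\le\delta\rho^{1/3}k/J.
$$
By Lemma 5.3, the mask $\sqrt\gamma|\omega_{\boldsymbol\kappa}|$ is $B$-diffuse with $B=\rho^{1/3}k/J$. Proposition 3.1 now gives

$$
v\le1+\rho^{2/3}k^2\le2\rho^{2/3}k^2. \tag{10}
$$

*Distinguishing the cases.* Suppose that an algorithm has approximation bound $R=2^{-(\log N)^{1-\epsilon}}$. One run attains at least $R/2$ times the optimum with probability at least $R/2$. Thus $O(1/R)=O(N)$ runs produce such a code with probability at least $0.9$. The objective of each code can be computed within 1 on a Doppler grid of polynomial size.

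By (8), $1/R\le2^{m^{1-\epsilon}}=o(\rho^{-2/3})$. Hence these runs distinguish (9) from (10). Their total time is polynomial in $N$ and $m_0$, and so is $O(2^{m_0^{1-\alpha/2}})$. This contradicts the hypothesis. ■

## VI. An Explicit Example with Stationary Clutter

The simulations of [1] use white noise plus discrete clutter lines. A smaller, but still superpolylogarithmic, gap occurs within that model.

For $d\ge2$, put $\Lambda=d2^{d+1}$. Let $\boldsymbol a\in\{0,1\}^N$ be the coefficient vector of
$$
a(z)=\prod_{i=0}^{d-1}(1+z^{\Lambda^i}),\qquad N=1+\sum_{i=0}^{d-1}\Lambda^i.
$$
Because $\Lambda$ is even, the factors have no common roots. So $a$ has $N-1$ distinct roots $e^{j2\pi\nu_l}$. Define
$$
\boldsymbol M_\chi=\boldsymbol I+\chi\sum_{l=1}^{N-1}\boldsymbol p(\nu_l)\boldsymbol p(\nu_l)^H.
$$

**Proposition 6.1:** If the clutter power $\chi$ is sufficiently large in terms of $d$, then for all $1\le\gamma\le N/2^d$,
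$$
v_{\rm SDP}/v\ge2^{d-2}\ge2^{(1-o(1))\sqrt{\log N}}.
$$

*Proof:* See Appendix F. ■

## VII. Conclusions

The constant approximation bounds of [1] do not extend to its Doppler robust relaxation, even with a large PAR allowance or with stationary clutter. For general covariances and fixed $\gamma>1$, randomized Almost-ETH also rules out any polylogarithmic guarantee from another polynomial time method.

Theorems 4.1 and 5.1 are worst case and asymptotic. Their constants are not optimized, and they do not conflict with the favorable simulations at $N=10$ in [1]. We have not proved a gap $N^c$ with fixed $c>0$ and $\gamma>1$, nor hardness for stationary clutter or from $\mathrm P\ne\mathrm{NP}$ alone.

## Appendix

### A. Proof of Lemma 3.2

Normalize $\|F\|=1$ and write $\Delta=\Delta(F)\le\sqrt2$. The moment $\int F^r$ is the sum of $\prod_iF_{\boldsymbol\kappa_i}$ over all $r$-tuples with zero sum.

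Say that a tuple *fits* a pairing of $\{1,\dots,r\}$ if paired frequencies are opposite. Summing over all pairings and the tuples that fit them gives exactly $E[\zeta^r]$. A tuple is counted more than once only if two pairs carry the same $\pm\boldsymbol\kappa$. Since $\sum|F_{\boldsymbol\kappa}|^4\le\Delta^2$, the overcount for even $r$ is at most
$$
(r-1)!!\binom{r/2}2\,2\Delta^2\le(2r)^r\Delta.
$$

It remains to bound the zero-sum tuples that fit no pairing. Write each $\boldsymbol\kappa_i$ as an ordered sum of $\|\boldsymbol\kappa_i\|_1$ signed coordinate vectors, called legs. The legs can be matched in opposite pairs, with no pair inside one frequency. There are at most $2^r(2r)^r$ patterns specifying the numbers of legs and the matching. Each pattern defines a multigraph on $\{1,\dots,r\}$ whose components are paths and cycles.

Let $\boldsymbol A=\boldsymbol A(F)$, let $\boldsymbol b$ have entries $|F_{\boldsymbol\alpha}|$ for $\boldsymbol\alpha\in\{\pm\boldsymbol e_v\}$, and let $\boldsymbol S$ be the permutation matrix that reverses signs. For a fixed pattern, the sum of $\prod_i|F_{\boldsymbol\kappa_i}|$ over the leg values factors over the components. A path with $l$ vertices contributes $\boldsymbol b^T\boldsymbol S(\boldsymbol A\boldsymbol S)^{l-2}\boldsymbol b$, and a cycle contributes $\operatorname{tr}((\boldsymbol A\boldsymbol S)^l)$. Both are at most $2\Delta^{l-2}$.

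For a tuple that fits no pairing, some component has $l\ge3$. Each such pattern contributes at most $2^{r/2}(\sqrt2)^r\Delta=2^r\Delta$. The total error is at most $((8r)^r+(2r)^r)\Delta\le(10r)^r\Delta$. The last assertion follows from $E[\zeta^r]\le r^{r/2}$. ■

### B. Proof of Lemma 3.3

We may project $g$ onto the span of the $X_l$. Let $W$ be a standard Gaussian element of that span. Put
$$
\boldsymbol X=(X_l(\boldsymbol\phi_0))_l,\qquad\boldsymbol W=(\langle X_l,W\rangle)_l,\qquad\boldsymbol x_0=(\langle X_l,g\rangle)_l.
$$
Let $\sigma=\lambda^{-142}$ and define
$$
K(\boldsymbol x)=e^{-\|\boldsymbol x-\boldsymbol x_0\|^2/(2\sigma^2)}=E_{\boldsymbol\xi}\big[e^{j\boldsymbol\xi^T(\boldsymbol x-\boldsymbol x_0)}\big],\qquad\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\sigma^{-2}\boldsymbol I_d).
$$
If $W$ lies in the cube of half-side $\sigma/d$ centered at $g$, then $\|\boldsymbol W-\boldsymbol x_0\|\le\sigma$. Hence

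$$
E[K(\boldsymbol W)]\ge e^{-5/2}(2\pi)^{-d/2}(2\sigma/d)^d\ge e^{-O(\lambda\log\lambda)}. \tag{11}
$$

We have $\|\boldsymbol\xi\|\le\lambda^{144}$ except with probability at most $2^{d/2}e^{-\lambda^4/4}$. Fix such a $\boldsymbol\xi$, and put $T=\lambda^{145}$, so that $h=8T^2$. The polynomial $F=\sum_l\xi_lX_l$ satisfies $\|F\|\le T$ and $\Delta(F)\le2T\delta$. Also, $\boldsymbol\xi^T\boldsymbol W$ is centered normal with variance $\|F\|^2$.

Expand $e^{jy}$ to degree $h-1$, with remainder at most $y^h/h!$. By (5) and Lemma 3.2,
$$
\big|E[e^{j\boldsymbol\xi^T\boldsymbol X}]-E[e^{j\boldsymbol\xi^T\boldsymbol W}]\big|\le2\delta h(10eT)^h+2(eT^2/h)^{h/2}\le e^{-\lambda^4}.
$$
The last step holds because $\log(1/\delta)\ge2^{(\lambda-1)/2}$ exceeds every fixed power of $\lambda$.

Averaging over $\boldsymbol\xi$ and using (11) gives $E[K(\boldsymbol X)]\ge e^{-O(\lambda\log\lambda)}$. Outside the ball of radius $q_1^{-28}=\lambda^2\sigma$ about $\boldsymbol x_0$, we have $K\le e^{-\lambda^4/2}$. Since $K\le1$, that ball contains $\boldsymbol X$ with probability at least $2^{-\lambda^2}$. ■

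### C. Proof of Lemma 3.4

Draw $\boldsymbol\kappa_1,\boldsymbol\kappa_2,\boldsymbol\kappa_3$ independently with probabilities $|F_{\boldsymbol\kappa}|^2\le4\delta^2$. The span of at most two elements of $\mathcal K$ uses at most four coordinates, so it contains at most 40 elements of $\mathcal K$. The three samples are thus linearly independent with probability at least $1/2$.

By (E2) and averaging, for some triple of level $i$ the integer $\det(\boldsymbol\kappa_a^T\boldsymbol z_b)$ is nonzero with probability at least $1/4$. The Gram matrix $\boldsymbol\Gamma$ of the three derivatives $\partial_{\boldsymbol z_b}F$ has entries $E[(\boldsymbol\kappa_1^T\boldsymbol z_a)(\boldsymbol\kappa_1^T\boldsymbol z_b)]$. By the Cauchy–Binet formula,
$$
\det\boldsymbol\Gamma=\tfrac16E\big[\det(\boldsymbol\kappa_a^T\boldsymbol z_b)^2\big]\ge\tfrac1{24}.
$$
Since $\operatorname{tr}\boldsymbol\Gamma\le12q_i^2$, its least eigenvalue is at least $1/(864q_i^4)\ge q_i^{-6}$. ■

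### D. Proof of Proposition 3.1

*Size of $L$.* The number of vectors drawn in step 3 is at most $192J/\log q_1+3\lambda<J-1$. By Chebyshev's prime estimate, $[X,(XJ)^2]$ contains more than $J$ primes for every $X\ge2$. Thus $\log P(\boldsymbol z)=O(\log q_i+\lambda)$ at level $i$. These primes contribute $O(J\lambda)$ to $\log L$ in total, and $P_0$ contributes $O(J\lambda^{290})$. This proves the bound on $L$.

From now on assume (E1) and (E2). Assertion (i) follows from (E1). We prove (ii) in five steps.

**Step 1: Two real equations.** Multiply $f$ by a unimodular constant so that $\int f^2$ is real and nonnegative. Then
$$
f=b_1F_1+jb_2F_2,\qquad b_1\ge b_2\ge0,
$$
with $F_1,F_2$ orthonormal in $\mathcal H$. The mask dominates $b_1F_1$ and $b_2F_2$. Call the index $a$ *active at level $i$* if $b_a\ge q_i^{14}B$.

Applying (4) to $2w_{\boldsymbol\kappa}\cos(\boldsymbol\kappa^T\boldsymbol\phi)$ gives $w_{\boldsymbol\kappa}\le B$. Hence $b_1\le2nB$, and no index is active at level $\lambda+1$, because $q_{\lambda+1}\ge n$. If no index is active at level 1, then (i) and Parseval's identity give $\min_\nu|f(2\pi\nu\boldsymbol s)|\le\|f\|\le JB$. Otherwise, let $\tau\le\lambda$ be the last level at which index 1 is active.

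Applying (4) to $BZ$ shows that, for $Z\in\mathcal H$,

$$
\|Z\|=1\ \text{ and }\ |Z_{\boldsymbol\kappa}|\le w_{\boldsymbol\kappa}/B\text{ for all }\boldsymbol\kappa\quad\Longrightarrow\quad\Delta(Z)\le2\delta. \tag{12}
$$

In particular, Lemma 3.4 applies to every unit combination of active $F_a$.

**Step 2: A Jacobian for each level.** Fix $i\le\tau$ and write $q=q_i$. Call a direction $\boldsymbol u$ *neutral* if $\langle\partial_{\boldsymbol u}F_1,F_2\rangle=0$. This is one linear condition. Since $\partial_{\boldsymbol u}$ is skew-adjoint, it implies that both $\partial_{\boldsymbol u}F_1$ and $\partial_{\boldsymbol u}F_2$ are orthogonal to $F_1$ and $F_2$.

By Lemma 3.4, there is a neutral direction $\boldsymbol u$ at level $i$ with $\|\partial_{\boldsymbol u}F_1\|\ge q^{-3}$. If only index 1 is active, put $\boldsymbol Y_i=\operatorname{Diag}(\partial_{\boldsymbol u}F_1,\partial_{\boldsymbol u}F_1)$.

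If both indices are active, rotate $(F_1,F_2)$ to principal axes $(F_1',F_2')$, so that $\partial_{\boldsymbol u}F_1'\perp\partial_{\boldsymbol u}F_2'$ and $\|\partial_{\boldsymbol u}F_1'\|\ge q^{-3}$. Apply Lemma 3.4 to $F_2'$. Two linear conditions in $\mathbb R^3$ have a unit solution, so there is a neutral direction $\boldsymbol u'$ with
$$
\partial_{\boldsymbol u'}F_2'\perp\partial_{\boldsymbol u}F_2',\qquad\|\partial_{\boldsymbol u'}F_2'\|\ge q^{-3}.
$$
In this case put
$$
\boldsymbol Y_i=\begin{bmatrix}\partial_{\boldsymbol u}F_1&\partial_{\boldsymbol u'}F_1\\ \partial_{\boldsymbol u}F_2&\partial_{\boldsymbol u'}F_2\end{bmatrix}.
$$

For $g\in\mathcal H$, let $\langle\boldsymbol Y_i,g\rangle$ be the matrix of entrywise inner products. In both cases, some unit $g$ satisfies

$$
|\det\langle\boldsymbol Y_i,g\rangle|\ge q^{-6}/2. \tag{13}
$$

This is immediate in the first case. In the second, the determinant is unchanged by the rotation. Take $g$ to bisect the smaller angle between the lines spanned by $\partial_{\boldsymbol u}F_1'$ and $\partial_{\boldsymbol u'}F_2'$. Then $g\perp\partial_{\boldsymbol u}F_2'$, and the diagonal product gives (13).

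The four entries of $\boldsymbol Y_i$ define a linear map $\mathbb R^4\to\mathcal H$. Let $\mathcal Z_i$ be the orthonormal set of its left singular vectors with singular value at least $q^{-12}$. Each $Z\in\mathcal Z_i$ is orthogonal to $F_1,F_2$ and satisfies
$$
|Z_{\boldsymbol\kappa}|\le2q^{12}\cdot4q\cdot\frac{w_{\boldsymbol\kappa}}{q^{14}B}\le\frac{w_{\boldsymbol\kappa}}B.
$$
By (12), $\Delta(Z)\le2\delta$.

Let $\bar{\boldsymbol Y}_i$ be the entrywise projection of $\boldsymbol Y_i$ onto $\operatorname{span}\mathcal Z_i$. The entries of both matrices have norm at most $4q$, and those of their difference have norm at most $q^{-12}$. By (13), the quadratic form $Q_i(g)=\det\langle\bar{\boldsymbol Y}_i,g\rangle$ satisfies
$$
\mu_i:=\max_{\|g\|=1}|Q_i(g)|\ge q^{-6}/2-16q^{-11}\ge q^{-7}.
$$

**Step 3: One target for all levels.** Choose unit maximizers $g_i\in\operatorname{span}\mathcal Z_i$. Put $g=\tau^{-1}\sum_i\theta_ig_i$, with the $\theta_i$ independent and uniform in $[-1,1]$.

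As a polynomial in $\theta_i$, $Q_i(g)$ is quadratic with leading coefficient $\pm\mu_i/\tau^2$. Its modulus can be less than $\mu_i/(9\tau^4)$ only if $\theta_i$ is within $1/(3\tau)$ of one of its two roots. This has probability at most $2/(3\tau)$. By a union bound, we can fix $g$ such that

$$
\|g\|\le1,\qquad g\perp F_1,F_2,\qquad|Q_i(g)|\ge\frac{\mu_i}{9\lambda^4}\quad(i\le\tau). \tag{14}
$$

**Step 4: The starting point.** Let $\boldsymbol z$ range over the vectors in the triples used in Step 2. There are at most six per level. For $\boldsymbol z$ at level $i$, put $R_{\boldsymbol z}=2q_i^{-17}$, and define
$$
\mathcal B=\Big\{\boldsymbol\phi_0+\sum_{\boldsymbol z}t_{\boldsymbol z}\boldsymbol z:\ |t_{\boldsymbol z}|\le R_{\boldsymbol z}\Big\}.
$$
For fixed $G\in\mathcal H$, the Taylor series in the variables $t_{\boldsymbol z}$ gives, in multi-index notation,
$$
\sup_{\mathcal B}|G-G(\boldsymbol\phi_0)|\le\sum_{\alpha\ne0}\frac{R^\alpha}{\alpha!}|\partial^\alpha G(\boldsymbol\phi_0)|.
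$$
Take $r=2\lambda^2$. By (5), Lemma 3.2 and Minkowski's inequality, the $L^r$ norm of the right side is at most
$$
40\lambda^2\Big(\exp\Big(24\sum_iq_i^{-16}\Big)-1\Big)\|G\|\le\tfrac12q_1^{-15}\|G\|.
$$
The $L^r$ norm of $G(\boldsymbol\phi_0)$ is at most $40\lambda^2\|G\|$. By Markov's inequality, except with probability $2\cdot2^{-2\lambda^2}$,

$$
\sup_{\mathcal B}|G-G(\boldsymbol\phi_0)|\le q_1^{-15}\|G\|,\qquad\sup_{\mathcal B}|G|\le q_1\|G\|. \tag{15}
$$

We require (15) for the following $O(\lambda)$ polynomials:

- the $F_a$ and their derivatives $\partial_{\boldsymbol z}F_a$;
- for each level, the second derivatives of the $F_a$ in the directions chosen at that level;
- the elements of each $\mathcal Z_i$ and the entries of each $\boldsymbol Y_i-\bar{\boldsymbol Y}_i$.

The total failure probability is less than $2^{-\lambda^2}$.

Apply Lemma 3.3, with the target $g$ of (14), to all elements of the $\mathcal Z_i$ and to the $F_a$ active at level 1. We obtain a point $\boldsymbol\phi_0$ at which all the required bounds (15) hold and, for these $Z$ and $a$,

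$$
|Z(\boldsymbol\phi_0)-\langle Z,g\rangle|\le q_1^{-28},\qquad|F_a(\boldsymbol\phi_0)|\le q_1^{-28}. \tag{16}
$$

Now fix $\boldsymbol\psi\in\mathcal B$ and $i\le\tau$. Put $q=q_i$ and $g'=\sum_{Z\in\mathcal Z_i}Z(\boldsymbol\psi)Z$, so that $\bar{\boldsymbol Y}_i(\boldsymbol\psi)=\langle\bar{\boldsymbol Y}_i,g'\rangle$. By (15) and (16), $g'$ is within $q_1^{-2}$ of the projection of $g$ onto $\operatorname{span}\mathcal Z_i$. Hence (14) yields
$$
|\det\bar{\boldsymbol Y}_i(\boldsymbol\psi)|\ge\mu_i\Big(\frac1{9\lambda^4}-3q_1^{-2}\Big)\ge\frac{\mu_i}{q_1}\ge q^{-8}.
$$
The entries of $\bar{\boldsymbol Y}_i(\boldsymbol\psi)$ have modulus at most $8q$. By (15), they differ from those of $\boldsymbol Y_i(\boldsymbol\psi)$ by at most $q^{-11}$. Therefore $|\det\boldsymbol Y_i(\boldsymbol\psi)|\ge q^{-8}/2$, and

$$
\|\boldsymbol Y_i(\boldsymbol\psi)^{-1}\|_{\infty\to\infty}\le q_i^{10}\qquad(\boldsymbol\psi\in\mathcal B). \tag{17}
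$$

**Step 5: Successive corrections.** We construct points $\boldsymbol\psi_1=\boldsymbol\phi_0,\boldsymbol\psi_2,\dots,\boldsymbol\psi_{\tau+1}$ in $\mathcal B$. At $\boldsymbol\psi_i$, each coordinate $t_{\boldsymbol z}$ will be a multiple of $2\pi/P(\boldsymbol z)$, those of levels $i$ and above will be zero, and

$$
|F_a(\boldsymbol\psi_i)|\le q_i^{-28}\quad\text{for every }a\text{ active at level }\max\{i-1,1\}. \tag{18}
$$

For $i=1$, this is (16).

Suppose that $\boldsymbol\psi_i$ is given, put $q=q_i$, and assume first that both indices are active at level $i$. For $\|\boldsymbol t\|_\infty\le q^{-17}$, let
$$
\boldsymbol\Phi(\boldsymbol t)=\big(F_a(\boldsymbol\psi_i+t_1\boldsymbol u+t_2\boldsymbol u')\big)_{a=1,2}.
$$
The arguments lie in $\mathcal B$, where the second derivatives are at most $16q^3$ by (15). Thus
$$
\|\boldsymbol\Phi(\boldsymbol t)-\boldsymbol Y_i(\boldsymbol\psi_i)\boldsymbol t\|_\infty\le q^{-28}+32q^{-31}\le q^{-27}.
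$$
By (17), the map $\boldsymbol t\mapsto\boldsymbol t-\boldsymbol Y_i(\boldsymbol\psi_i)^{-1}\boldsymbol\Phi(\boldsymbol t)$ sends this square into itself. Brouwer's theorem gives a zero of $\boldsymbol\Phi$. If only index 1 is active, the same argument on an interval gives a zero of $F_1(\boldsymbol\psi_i+t_1\boldsymbol u)$.

Round each level $i$ coordinate $t_{\boldsymbol z}$ of this zero toward 0, to a multiple of $2\pi/P(\boldsymbol z)$. Call the resulting point $\boldsymbol\psi_{i+1}$; it lies in $\mathcal B$. Since $|\partial_{\boldsymbol z}F_a|\le2q^2$ on $\mathcal B$, each active $F_a$ now has modulus at most
$$
6\cdot2\pi q^{-60}\cdot2q^2\le q^{-56}=q_{i+1}^{-28}.
$$
This completes the induction.

Let $\boldsymbol\psi=\boldsymbol\psi_{\tau+1}$. Fix $a$, and let $i$ be the first level at which it is inactive, so that $b_a<q_i^{14}B$. If $i=1$, then (15) gives $b_a|F_a(\boldsymbol\psi)|\le q_1^{15}B$. Otherwise, (18) and the sizes of the later corrections give
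$$
|F_a(\boldsymbol\psi)|\le q_i^{-28}+\sum_{l\ge i}6\cdot2q_l^{-17}\cdot2q_l^2\le q_i^{-14},
$$
so $b_a|F_a(\boldsymbol\psi)|\le B$. Consequently $|f(\boldsymbol\psi)|\le2\lambda^{75}B\le JB$.

Finally, write $\boldsymbol\psi=2\pi\big(x\boldsymbol z_0/P_0+\sum_{\boldsymbol z}x_{\boldsymbol z}\boldsymbol z/P(\boldsymbol z)\big)$ with integers $x$ and $x_{\boldsymbol z}$. Take $\nu=x/P_0+\sum_{\boldsymbol z}x_{\boldsymbol z}/P(\boldsymbol z)$ modulo 1. The congruences defining $\boldsymbol s$ give $2\pi\nu\boldsymbol s\equiv\boldsymbol\psi\pmod{2\pi}$, which proves (ii). ■

### E. Proof of Lemma 5.3

Let $\boldsymbol A$ be the off-diagonal part of $\boldsymbol A(F)$. Every coefficient of $F$ has modulus at most $3\sqrt{\gamma k}$, so $\Delta(F)\le\|\boldsymbol A\|_{\rm op}+3\sqrt{\gamma k}$.

We use a standard level set decomposition; compare [14]. A nonnegative unit vector, with sorted entries $x_1\ge\dots\ge x_{2n}$, is a nonnegative combination of normalized indicator vectors. The coefficients have sum
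$$
\sum_lx_l(\sqrt l-\sqrt{l-1})\le\Big(\sum_{l\le2n}\frac1l\Big)^{1/2}\le\sqrt J.
$$
Since $\boldsymbol A$ is nonnegative, it follows that
$$
\|\boldsymbol A\|_{\rm op}\le J\max_{X,Y}\frac{\boldsymbol 1_X^T\boldsymbol A\boldsymbol 1_Y}{\sqrt{|X||Y|}},
$$
where $X,Y$ range over nonempty sets of signed vertices.

Fix $X,Y$, and let $\theta$ be the fraction of pairs in $X\times Y$ that lie over an edge. If $\theta\le\rho^{1/t}$, the Cauchy–Schwarz inequality bounds the quotient by $\sqrt{2\theta}\|F\|\le\sqrt2\rho^{1/(2t)}\|F\|$.

Suppose instead that $\theta>\rho^{1/t}$. Two applications of Jensen's inequality give at least $\theta^{t^2}(|X||Y|)^t$ labelled bicliques in $X^t\times Y^t$. Forgetting signs is at most $2^{2t}$ to one, so this number is at most $(2\rho k)^{2t}$. Thus $\sqrt{|X||Y|}\le2\sqrt\rho\,k$. The entries of $\boldsymbol A$ are at most $2\sqrt\gamma$, so the quotient is at most $4\sqrt{\gamma\rho}\,k$. ■

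### F. Proof of Proposition 6.1

The vectors $\boldsymbol p(\nu_l)$ are linearly independent and orthogonal to $\boldsymbol a$. Hence $\boldsymbol M_\chi^{-1}\to2^{-d}\boldsymbol a\boldsymbol a^H$ as $\chi\to\infty$. Both optimal values are $N$-Lipschitz in $\boldsymbol M^{-1}$ for the spectral norm. At the limit, (6) gives $v_{\rm SDP}\ge\gamma$. It therefore suffices to prove $v\le3.2\gamma2^{-d}$ at the limit.

A feasible code defines a polynomial $f(z_0,\dots,z_{d-1})$, of degree at most one in each variable, with coefficients bounded by $\sqrt\gamma$. Its limiting objective is $2^{-d}\min_\theta|f|^2$, evaluated at $z_i=e^{j\Lambda^i\theta}$.

We claim that $|f|\le\sqrt\gamma$ somewhere on the full torus. This elementary fact is also a consequence of the theory of amoebas [15]. Write $f=f_0+z_{d-1}f_1$, and suppose that $f$ has no zero on the torus. Then $|f_0|-|f_1|$ never vanishes, so it has constant sign. Minimizing over $z_{d-1}$ gives $\big||f_0|-|f_1|\big|$, which is at most the modulus of the dominant polynomial. Induction on $d$, applied to that polynomial, proves the claim.

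Let $(e^{j\phi_i})_i$ be such a point. Set $\theta_{d-1}=\phi_{d-1}$. Working downward, choose $\theta_i$ within $\pi/\Lambda$ of $\phi_i$ so that $\Lambda\theta_i\equiv\theta_{i+1}\pmod{2\pi}$. Then $\Lambda^i\theta_0\equiv\theta_i$ for every $i$. At $\theta=\theta_0$ we obtain
$$
|f|\le\sqrt\gamma\Big(1+\frac{\pi d2^{d-1}}\Lambda\Big)=\sqrt\gamma\Big(1+\frac\pi4\Big)<\sqrt{3.2\gamma}.
$$
The second inequality of the proposition follows from $\log N\le d(d+1+\log d)$. ■

## References

[1] A. De Maio, Y. Huang, M. Piezzo, S. Zhang, and A. Farina, "Design of Optimized Radar Codes with a Peak to Average Power Ratio Constraint," *IEEE Transactions on Signal Processing*, Vol. 59, 2011.

[2] S. Zhang and Y. Huang, "Complex Quadratic Optimization and Semidefinite Programming," *SIAM Journal on Optimization*, Vol. 16, 2006.

[3] J. Briët, O. Regev, and R. Saket, "Tight Hardness of the Non-Commutative Grothendieck Problem," *Theory of Computing*, Vol. 13, 2017.

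[4] A. De Maio, Y. Huang, and M. Piezzo, "A Doppler Robust Max-Min Approach to Radar Code Design," *IEEE Transactions on Signal Processing*, Vol. 58, 2010.

[5] L. Zhao and D. P. Palomar, "Maximin Joint Optimization of Transmitting Code and Receiving Filter in Radar and Communications," *IEEE Transactions on Signal Processing*, Vol. 65, 2017.

[6] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation Bounds for Quadratic Optimization with Homogeneous Quadratic Constraints," *SIAM Journal on Optimization*, Vol. 18, 2007.

[7] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, and M. Tiba, "Flat Littlewood Polynomials Exist," *Annals of Mathematics*, Vol. 192, 2020.

[8] S. V. Konyagin and W. Schlag, "Lower Bounds for the Absolute Value of Random Polynomials on a Neighborhood of the Unit Circle," *Transactions of the American Mathematical Society*, Vol. 351, 1999.

[9] N. A. Cook and H. H. Nguyen, "Universality of the Minimum Modulus for Random Trigonometric Polynomials," *Discrete Analysis*, 2021, arXiv:2101.07203.

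[10] P. Manurangsi, "Almost-Polynomial Ratio Almost-ETH-Hardness of Approximating Densest $k$-Subgraph," arXiv:1611.05991, version dated October 28, 2026.

[11] I. Dinur, "The PCP Theorem by Gap Amplification," *Journal of the ACM*, Vol. 54, 2007.

[12] P. de Jong, "A Central Limit Theorem for Generalized Quadratic Forms," *Probability Theory and Related Fields*, Vol. 75, 1987.

[13] P. Gopalan, D. M. Kane, and R. Meka, "Pseudorandomness via the Discrete Fourier Transform," *SIAM Journal on Computing*, Vol. 47, 2018.

[14] B. Bollobás and V. Nikiforov, "Hermitian Matrices and Graphs: Singular Values and Discrepancy," *Discrete Mathematics*, Vol. 285, 2004.

[15] M. Forsberg, M. Passare, and A. Tsikh, "Laurent Determinants and Arrangements of Hyperplane Amoebas," *Advances in Mathematics*, Vol. 151, 2000.
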